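\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Etr}{\mathsf E}
\newcommand{\Eem}{\overline{\mathsf E}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Nearly Minimax-Optimal Sample Complexity
of Natural Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does natural policy gradient (NPG) learn at the best possible statistical
rate? Barua and Khodadadian recently proved that, in a tabular finite-horizon
Markov decision process with a generative model, its last iterate is
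$\eps$-optimal in expectation after $\widetilde O(SAH^4/\eps^2)$ queries under
each of three schedules, and that every algorithm needs $\Omega(SAH^4/\eps^2)$
queries. We give a short, self-contained proof of this result. One inequality
bounds the bias of a backward sweep by the relative entropy between the updated
policy and a reference policy. Taking the uniform policy as the reference
handles large step sizes, and taking the mean of the updated policy handles
small ones. The argument needs no Bernstein-type estimate, no variance
recursion and no auxiliary run of the algorithm. It recovers all three
guarantees under their original hypotheses, with smaller constants and with
$\log A$ in place of $\log(2SA)$.
\end{abstract}

\section{Introduction}

In reinforcement learning, an agent must find a good policy for a Markov
decision process (MDP) that it knows only through sampled transitions. Natural
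policy gradient (NPG), due to \citet{kakade2001}, does this by repeatedly
reweighting each action according to its estimated value. How many transitions
does it need?

\citet{barua2026} settled this question, up to logarithmic factors, for MDPs
with $S$ states, $A$ actions and $H$ horizons with horizon-dependent kernels.
Their main result consists of three last-iterate guarantees with sample
complexity $\widetilde O(SAH^4/\eps^2)$ and a matching lower bound (their
Theorems~2--5). The difficulty lies in the bias of the algorithm's value
estimate: the same samples both select the new policy and evaluate it. They
bound this bias one horizon at a time, by Bernstein-type estimates and sums of
transition variances. For small step sizes they also construct $H-1$ auxiliary
sweeps, each with the noise at one horizon removed, and follow the resulting
perturbations through a further variance recursion.

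We work with whole trajectories instead. This paper contributes the following.
\begin{enumerate}
\item \textbf{A single bias inequality:}
The bias of a sweep with batch size $m\ge2$ is at most $H\sqrt{\kappa/m}$,
where $\kappa$ is the expected relative entropy of the new policy with respect
to any fixed policy (Lemma~\ref{lem:info}). The only concentration estimate in
the proof is Hoeffding's lemma, applied once, to the total reward.

\item \textbf{Small step sizes without a stability analysis:}
If the fixed policy is the mean of the new one, then $\kappa$ is at most a
constant times the step size $\eta$ times the bias. The bias thus bounds
itself, and is $O(\eta H^2/m)$ (Lemma~\ref{lem:bias}).

\item \textbf{The three guarantees at full strength:}
All three schedules follow by substitution into one last-iterate bound. Four
short lemmas take the place of Lemmas~3--15 of \citet{barua2026}. We also
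include a condensed proof of their lower bound, so that the whole minimax
statement is proved here.
\end{enumerate}
Their iteration lower bound for known kernels is a separate result, which we
neither use nor reprove.

\section{Related Literature}

Since \citet{azar2013}, the usual route to the optimal horizon dependence under
generative access has been Bernstein's inequality together with the law of
total variance. In discounted MDPs, variance-based arguments also underlie the
sharp plug-in bounds of \citet{zurek2026} and the fast rates of \citet{liu2026}
for KL-regularized planning. \citet{jia2026} obtain near-optimal discounted
rates for a value-based form of mirror descent. These papers treat other
algorithms. For the algorithm studied here, the only earlier analysis we know is
that of \citet{barua2026}. Table~\ref{tab:compare} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
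\begin{tabular}{lcc}
\toprule
Step size & \citet{barua2026} & \textbf{This work}\\
\midrule
Geometrically increasing
& $21\sqrt{\dfrac{H^3\log(2SA)}{2^{T-1}}}$
& $4\sqrt{\dfrac{H^3\log A}{2^{T-1}}}$\\
Constant
& $\dfrac{H\log A}{\eta T}+\dfrac{30\eta H^2}{m}\sum_{t=1}^T\frac1t$
& $\dfrac{H\log A}{\eta T}+\dfrac{3\eta H^2}{m}\sum_{t=1}^T\frac1t$\\
Linearly decreasing
& $\dfrac{2H\log A}{\eta_{\max}(T+1)}+30\eta_{\max}H^2$
& $\dfrac{2H\log A}{\eta_{\max}(T+1)}+3\eta_{\max}H^2$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the expected gap after $T$ iterations. The algorithm
and the hypotheses are the same in both columns.}
\label{tab:compare}
\end{table}

From \citet{barua2026} we keep the division of the error into a comparison term
and a bias, as well as the hard instances and the prior used in the lower
bound. Their instances adapt those of \citet{kakade2003}. They also use a
change of measure, at each horizon separately, against their auxiliary sweeps.
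Our Lemmas~\ref{lem:compare} and~\ref{lem:last} are compact forms of steps in
their proof. The first is the performance-difference argument of
\citet{kakade2002}, as applied to NPG by \citet{agarwal2021}. The second uses
past iterates as comparators, following \citet{shamir2013}; for general and
linearly decreasing schedules see \citet{zamani2023} and \citet{defazio2023}.

The simplification comes from Lemmas~\ref{lem:info} and~\ref{lem:bias}, which
have models in supervised learning. There, \citet{russo2016} and \citet{xu2017}
bound selection bias by the square root of a mutual information. Normalized
exponentials of mean one, and the mean posterior as a reference measure, are
familiar in PAC-Bayesian theory \citep{zhang2006,catoni2007}.
\citet{aminian2021} identify the bias of the Gibbs algorithm with a symmetrized
relative entropy, which turns a square-root bound into a fast rate. Those
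results concern averages of independent losses. They do not apply directly to a
sweep, whose value estimate is a product of empirical kernels. We carry the
ideas over by means of the multiplicative Bellman recursion of risk-sensitive
control \citep{howard1972}.

\section{Problem Formulation}

\subsection{Finite-horizon Markov decision processes}

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$, and let
$H\ge2$. The MDP has known rewards $R^h(s,a)\in[0,1]$ for $1\le h\le H$, unknown
kernels $P^h(\cdot\mid s,a)$ for $h<H$, and a fixed initial distribution $\rho$.
Policies are Markov: $\nu=(\nu^h(a\mid s))_{h\le H}$. We write $\Etr^\nu$ for
expectation over a trajectory $(s_1,a_1,\ldots,s_H,a_H)$ generated by $\rho$,
$\nu$ and the true kernels. Inside a trajectory expectation, a function with
index $h$ is evaluated at $s_h$ or at $(s_h,a_h)$. Put
\[
G:=\sum_{h=1}^H R^h(s_h,a_h)\in[0,H],\qquad
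V^\nu:=\Etr^\nu G,\qquad V^\star:=V^{\pi^\star},
\]
where $\pi^\star$ is an optimal policy. The symbol $\E$ averages over oracle
samples. These are held fixed in $\Etr^\nu$, so $V^\nu$ is random when $\nu$ is.

We use the notation $(P^hv)(s,a):=\sum_{s'}P^h(s'\mid s,a)v(s')$ and
$\langle x,y\rangle(s):=\sum_a x(s,a)y(s,a)$. Thus
$\KL(\nu^h\|\mu^h)=\langle\nu^h,\log(\nu^h/\mu^h)\rangle$ is a nonnegative
function of the state. For $\mu$ of full support, let
\[
D(\nu\|\mu):=\Etr^\nu\sum_{h=1}^H\KL(\nu^h\|\mu^h)\ge0 .
\]

\subsection{NPG update rule}

A query $(h,s,a)$ to the generative model returns a fresh sample from
$P^h(\cdot\mid s,a)$. The algorithm of \citet{barua2026} starts from the uniform
policy $\pi_0$. In iteration $t=0,\ldots,T-1$ it uses a batch size $m_t$ and a
step size $\eta_t>0$, both fixed in advance. It queries every $(h,s,a)$ with
$h<H$ exactly $m_t$ times; let $\bar P_t^h(\cdot\mid s,a)$ be the empirical
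distribution of the answers. Starting from $f_t^{H+1}=0$, it computes, for
$h=H,\ldots,1$,
\begin{equation}\label{eq:sweep}
\widehat Q_t^h=R^h+\bar P_t^hf_t^{h+1},\qquad
\pi_{t+1}^h=\frac{\pi_t^h\exp(\eta_t\widehat Q_t^h)}
{\langle\pi_t^h,\exp(\eta_t\widehat Q_t^h)\rangle},\qquad
f_t^h=\langle\pi_{t+1}^h,\widehat Q_t^h\rangle .
\end{equation}
To avoid a special case, we let $P^H=\bar P^H_t$ be an arbitrary fixed kernel;
it only ever acts on constants. The output is $\pi_T$, and the number of queries
is $N=SA(H-1)\sum_tm_t$.

\subsection{A family of hard instances}\label{sec:family}

The lower bound uses the following members of the family of \citet{barua2026}.
There are $K=S-1$ decision states with reward $0$ and one absorbing state $g$
with reward $1$. The distribution $\rho$ is uniform on the decision states. A
\emph{cell} is a pair $j=(h,s)$ with $h<H$ and $s\ne g$. Each cell has a label
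$\theta_j\in\mathcal A\cup\{0\}$, where $0\notin\mathcal A$. Fix
$0<\alpha\le1/(8H)$ and let $q_\pm:=1/(4H)\pm\alpha$. In the instance
$M_\theta$, action $a$ in cell $j$ leads to $g$ with probability $q_+$ if
$a=\theta_j$, and with probability $q_-$ otherwise. With the remaining
probability it leads to a uniformly random decision state.

\section{Sample-based Setting}

Write $\delta_t:=\E[V^\star-V^{\pi_t}]$ for the expected gap. It always lies in
$[0,H]$, so each upper bound below may be replaced by its minimum with $H$.
Theorems~\ref{thm:doubling}--\ref{thm:linear} hold for every MDP, every $\rho$
and every integer $T\ge1$. All theorems are proved in the appendix. In the
corollaries, $A\ge2$ and $n_\eps:=H^3\log A/\eps^2$.

\subsection{NPG with geometrically increasing step size}

\begin{thm}[Doubling batches]\label{thm:doubling}
If $m_t=2^t$ and $\eta_t=2^t/H$, then
\[
\delta_T\le4\sqrt{\frac{H^3\log A}{2^{T-1}}}.
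\]
\end{thm}

\begin{cor}[Sample complexity]
For $0<\eps\le H$, this schedule reaches $\delta_T\le\eps$ with fewer than
$64SAH^4\log A/\eps^2$ queries.
\end{cor}
\begin{proof}
Take the least $T$ with $2^{T-1}\ge16n_\eps$. Since $16n_\eps>1$, we have
$\sum_tm_t<2^T<64n_\eps$.
\end{proof}

\subsection{NPG with constant step size}

\begin{thm}[Constant step size]\label{thm:constant}
If $m_t=m\ge2$ and $\eta_t=\eta\le1/(4H^2)$, then
\[
\delta_T\le\frac{H\log A}{\eta T}+\frac{3\eta H^2}{m}\sum_{t=1}^T\frac1t .
\]
\end{thm}

\begin{cor}[Sample complexity]
For $0<\eps\le1$, this schedule reaches $\delta_T\le\eps$ with
$O(SAHn_\eps\log n_\eps)=\widetilde O(SAH^4/\eps^2)$ queries.
\end{cor}
\begin{proof}
Take $m=2$, the least $T$ with $T\ge8n_\eps(1+\log T)$, and
$\eta=\eps/(4H^2(1+\log T))$. Both terms are at most $\eps/2$, and
$T=O(n_\eps\log n_\eps)$.
\end{proof}

\subsection{NPG with a linearly decreasing step size}

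\begin{thm}[Linearly decreasing step size]\label{thm:linear}
If $m_t=2$ and $\eta_t=\eta_{\max}(T-t)/T$ with $0<\eta_{\max}\le1/(4H^2)$, then
\[
\delta_T\le\frac{2H\log A}{\eta_{\max}(T+1)}+3\eta_{\max}H^2 .
\]
\end{thm}

\begin{cor}[Sample complexity]
For $0<\eps\le1$, this schedule reaches $\delta_T\le\eps$ with
$O(SAH^4\log A/\eps^2)$ queries.
\end{cor}
\begin{proof}
With $\eta_{\max}=\eps/(6H^2)$ and $T=\lceil24n_\eps\rceil$, both terms are at
most $\eps/2$.
\end{proof}

\subsection{Information-theoretic lower bound}

\begin{thm}[Lower bound]\label{thm:lower}
Let $S,A,H\ge2$, $N\ge1$ and $c=2^{-12}$. Suppose that an agent, possibly
randomized and adaptive, makes at most $N$ queries and outputs a Markov policy
$\pi$. Then on some instance of Section~\ref{sec:family},
\[
\E[V^\star-V^\pi]\ge c\min\Bigl\{H,\;H^2\sqrt{SA/N}\Bigr\}.
\]
In particular, a worst-case expected gap of at most $\eps<cH$ requires
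$N\ge c^2SAH^4/\eps^2$.
\end{thm}

\begin{rem}[Relation to the original statements]
Theorems~\ref{thm:doubling}--\ref{thm:lower} imply Theorems~2--5 of
\citet{barua2026}, in that order. Our upper bounds are no larger than theirs at
any admissible parameter values, so the tunings in their corollaries are
covered as well.
\end{rem}

\section{Conclusion}

The near-minimax rate of sample-based NPG can be read off from the inequality
$\text{bias}\le H\sqrt{\kappa/m}$. The leading factor $H$ is the range of the
total reward. The quantity $\kappa$ is at most $H\log A$ because a trajectory
contains $H$ actions, and it is smaller when the step size is small. The proof
relies on the independence of the batches at different horizons. It would be
interesting to find a counterpart for discounted MDPs in which one batch serves
at every time step.

\appendix
\section*{Appendix}

\section{Supporting lemmas for a single sweep}\label{app:sweep}

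If $A=1$, every gap is zero, so assume $A\ge2$. All random variables produced
by the algorithm take finitely many values, and all iterates have full support.

In this section we fix an iteration $t$ and condition on the earlier
iterations. We drop the index $t$, write $p:=\pi_t$ and $\pi:=\pi_{t+1}$, and
let $\E$ average over the current samples only. A policy is called \emph{fixed}
if it does not depend on these samples. The kernels $\bar P^h$ are independent
with means $P^h$. By \eqref{eq:sweep}, the functions $\widehat Q^h$, $\pi^h$ and
$f^h$ depend only on the batches at horizons $h$ and later, and
$0\le\widehat Q^h\le H$.

Let $\Eem^\nu$ be the trajectory expectation with the kernels $\bar P^h$ in
place of $P^h$. The value estimate of the sweep and its bias are
\[
\widehat V:=\sum_s\rho(s)f^1(s)=\Eem^\pi G,
\qquad
B:=\E[\widehat V-V^\pi].
\]

\begin{lem}[Comparison with a fixed policy]\label{lem:compare}
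For every fixed policy $\nu$,
\[
\eta\,(V^\nu-\E\widehat V)
=\E\,\Etr^\nu\sum_{h=1}^H\Bigl\langle\nu^h-\pi^h,\log\frac{\pi^h}{p^h}\Bigr\rangle
\le D(\nu\|p)-\E D(\nu\|\pi).
\]
\end{lem}

\begin{proof}
Let $F^h:=\E f^h$. Since $\bar P^h$ is independent of $f^{h+1}$, we have
$\E\widehat Q^h=R^h+P^hF^{h+1}$. Hence
\[
\E\,\Etr^\nu\langle\nu^h-\pi^h,\widehat Q^h\rangle
=\Etr^\nu\bigl[R^h+F^{h+1}-F^h\bigr],
\]
and the sum over $h$ telescopes to $V^\nu-\E\widehat V$. This proves the
equality, because $\eta\widehat Q^h-\log(\pi^h/p^h)$ does not depend on the
action. For the inequality, discard the terms
$-\langle\pi^h,\log(\pi^h/p^h)\rangle\le0$.
\end{proof}

The next proof uses Hoeffding's lemma \citep{hoeffding1963}: if $X\in[0,H]$ has
mean $x$, then for real $\gamma$ the mean of $e^{\gamma X}$ is at most
$\exp(\gamma x+\gamma^2H^2/8)$.

\begin{lem}[Bias and relative entropy]\label{lem:info}
Let $m\ge2$, and let $\mu$ be a fixed policy of full support. Then
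\[
B\le H\sqrt{\frac{\kappa}{m}},
\qquad\text{where}\quad
\kappa:=\E\,\Eem^\pi\sum_{h=1}^H\KL(\pi^h\|\mu^h).
\]
\end{lem}

\begin{proof}
Fix $\beta>0$, and put $r_h:=\pi^h/\mu^h$ and $c_h:=\beta R^h-\frac1m\log r_h$.
Evaluate $\pi$ with the rewards $c_h$ and the empirical kernels:
\[
u_{H+1}:=0,\qquad
u_h:=\langle\pi^h,\,c_h+\bar P^hu_{h+1}\rangle,\qquad
U:=\sum_s\rho(s)u_1(s).
\]
Then $U=\Eem^\pi\sum_hc_h$, so $\E U=\beta\,\E\widehat V-\kappa/m$. Define
\[
Z_h:=\frac{\exp(\bar P^hu_{h+1})}{P^he^{u_{h+1}}},
\qquad
W:=\Etr^\mu\prod_{h=1}^HZ_h^m=\Etr^\pi\prod_{h=1}^H\frac{Z_h^m}{r_h}.
\]
Here $Z_H=1$. For $h<H$, if $Y_1,\ldots,Y_m$ is the batch at $(h,s,a)$, then
\[
Z_h(s,a)^m=\prod_{\ell=1}^m\frac{e^{u_{h+1}(Y_\ell)}}{(P^he^{u_{h+1}})(s,a)} .
\]
The batches at horizons after $h$ determine $u_{h+1}$ and $Z_{h+1},\ldots,Z_H$.
Given those batches, the last product has mean one. Integrating out the batches
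in the order $h=1,2,\ldots$ therefore gives $\E\prod_hZ_h(s_h,a_h)^m=1$ for each
trajectory. Since $\mu$ is fixed, $\E W=1$, and so $\E\log W\le0$.

By Jensen's inequality,
$e^{u_h}\le\langle\pi^h,\,e^{c_h}Z_h\,P^he^{u_{h+1}}\rangle$. This recursion
runs along the \emph{true} kernels. Apply Jensen's inequality to $\rho$ as well,
unroll the recursion, and use H\"older's inequality:
\[
e^U\le\Etr^\pi\prod_{h}e^{c_h}Z_h
=\Etr^\pi\biggl[e^{\beta G}\Bigl(\prod_h\frac{Z_h^m}{r_h}\Bigr)^{1/m}\biggr]
\le\Bigl(\Etr^\pi e^{\frac{m}{m-1}\beta G}\Bigr)^{\frac{m-1}{m}}W^{1/m}.
\]
Hoeffding's lemma for $G$, together with $m/(m-1)\le2$, now gives
\[
U\le\beta V^\pi+\frac{\beta^2H^2}{4}+\frac{\log W}{m}
\]
for every realization of the samples. Taking expectations yields
$B\le\kappa/(\beta m)+\beta H^2/4$. Take the infimum over $\beta>0$.
\end{proof}

\begin{lem}[Two bounds on the bias]\label{lem:bias}
\leavevmode
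\begin{enumerate}
\item[(a)] For all $m\ge1$ and $\eta>0$, we have $B\le\sqrt{H^3\log A/m}$.
\item[(b)] If $m\ge2$ and $\eta\le1/(4H^2)$, then $B\le3\eta H^2/m$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $m\ge2$, apply Lemma~\ref{lem:info} with $\mu$ uniform, so that
$\kappa\le H\log A$. For $m=1$, use $B\le H$ and $H\log A\ge2\log2>1$.

(b) Take $\mu^h:=\E\pi^h$. The ratios $r_h=\pi^h/\mu^h$ then satisfy
$\E r_h(s,a)=1$. Since $0\le\widehat Q^h\le H$, both $\pi^h/p^h$ and its mean
$\mu^h/p^h$ lie in $[e^{-\eta H},e^{\eta H}]$. Thus
$r_h\le\Lambda:=e^{2\eta H}$, and $\Lambda^H\le e^{1/2}<2$. Let
\[
I:=\E\,\Etr^\mu\sum_h(r_h-1)\log r_h
=\E\,\Etr^\mu\sum_h\bigl[\KL(\pi^h\|\mu^h)+\KL(\mu^h\|\pi^h)\bigr]\ge0 .
\]
We show that $\kappa\le2I$ and $I\le\frac43\eta B$. It follows that $B\ge0$ and,
by Lemma~\ref{lem:info}, that $B^2\le\frac{8\eta H^2}{3m}B$, which proves~(b).

\emph{Proof that $\kappa\le2I$.} The likelihood ratio $\prod_hr_h$ is at most
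$2$, so
\[
\kappa\le2\,\E\,\Eem^\mu\sum_h\KL(\pi^h\|\mu^h)
=2\,\E\,\Etr^\mu\sum_h\KL(\pi^h\|\mu^h)\le2I .
\]
The equality holds because the law of $s_h$ under $\Eem^\mu$ is multilinear in
$\bar P^1,\ldots,\bar P^{h-1}$, and these kernels are independent of each other
and of $\pi^h$.

\emph{Proof that $I\le\frac43\eta B$.} Use the equality in
Lemma~\ref{lem:compare} with $\nu=\mu$, and write
$\log(\pi^h/p^h)=\log r_h+\log(\mu^h/p^h)$. The last term is not random and
$\E[\mu^h-\pi^h]=0$, so it contributes nothing. Hence
\begin{equation}\label{eq:gain}
\E\widehat V-V^\mu=I/\eta .
\end{equation}
On the other hand, $V^\pi-V^\mu=\Etr^\mu[G(\prod_hr_h-1)]$. Telescoping the
product twice gives
\[
\prod_hr_h-1=\sum_h(r_h-1)+\sum_{i<j}(r_i-1)(r_j-1)\prod_{k<i}r_k .
\]
For each trajectory, the first sum has mean zero under $\E$. The second is at
most
\[
\Lambda^{H-1}\,\frac H2\sum_h(r_h-1)^2\le H\sum_h(r_h-1)\log r_h ,
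\]
because $|xy|\le(x^2+y^2)/2$ and, by the mean value theorem,
$(r-1)^2\le\Lambda(r-1)\log r$ for $0<r\le\Lambda$. As $0\le G\le H$, we obtain
$\E V^\pi-V^\mu\le H^2I\le I/(4\eta)$. Subtracting this from \eqref{eq:gain}
gives $B\ge3I/(4\eta)$.
\end{proof}

\section{Proofs of the last-iterate guarantees}

From here on, $\E$ averages over all iterations.

\begin{lem}[Last iterate]\label{lem:last}
Suppose that the bias $B$ of iteration $t$ is at most a constant $b_t$ for every
history, and let $\Gamma_k:=\sum_{t=k}^{T-1}\eta_t$. Then
\[
\delta_T\le\frac{H\log A}{\Gamma_0}+\sum_{t=0}^{T-1}\frac{\eta_tb_t}{\Gamma_t}.
\]
\end{lem}

\begin{proof}
Let $k<T$, and let $\nu$ be a policy determined before iteration $k$. Apply
Lemma~\ref{lem:compare} conditionally in each iteration $t\ge k$, take
expectations, and sum. The relative entropies telescope, leaving
\[
\sum_{t=k}^{T-1}\eta_t\bigl(\E[V^\nu-V^{\pi_{t+1}}]-b_t\bigr)\le\E D(\nu\|\pi_k).
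\]
Put $x_k:=\Gamma_k^{-1}\sum_{t=k}^{T-1}\eta_t(\delta_{t+1}-b_t)$ for $k<T$, and
$x_T:=\delta_T$. The choice $k=0$, $\nu=\pi^\star$ gives
$x_0\le H\log A/\Gamma_0$. The choice $\nu=\pi_k$ gives $x_k\le\delta_k$.
Therefore, for every $t<T$,
\[
\Gamma_tx_t=\eta_t(\delta_{t+1}-b_t)+\Gamma_{t+1}x_{t+1}
\ge\Gamma_tx_{t+1}-\eta_tb_t .
\]
Divide by $\Gamma_t$ and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
By Lemma~\ref{lem:bias}(a) we may take $b_t=\sqrt{H^3\log A/2^t}$. Let
$z:=\sqrt{H\log A/2^{T-1}}$. Since $\Gamma_t\ge2^{T-1}/H$ for $t<T$,
Lemma~\ref{lem:last} gives
\[
\delta_T\le Hz^2+Hz\sum_{t=0}^{T-1}2^{-(T-1-t)/2}\le Hz\,(z+2+\sqrt2).
\]
This is at most $4Hz$ if $z\le1/2$. If $z>1/2$, then $\delta_T\le H\le4Hz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
By Lemma~\ref{lem:bias}(b) we may take $b_t=3\eta H^2/m$. Apply
Lemma~\ref{lem:last} with $\Gamma_t=\eta(T-t)$.
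\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemma~\ref{lem:bias}(b) we may take $b_t=\frac32\eta_tH^2$. Here
$\Gamma_t=\eta_{\max}(T-t)(T-t+1)/(2T)$, so $\Gamma_0=\eta_{\max}(T+1)/2$ and
$\eta_tb_t/\Gamma_t\le3\eta_{\max}H^2/T$. Apply Lemma~\ref{lem:last}.
\end{proof}

\section{Proof of the information-theoretic lower bound}

This is the testing argument of \citet{barua2026}, shortened by testing a
single random cell. It uses the chain rule for relative entropy and Pinsker's
inequality, in the form that the means of a $[0,1]$-valued variable under
$\mathbb Q_0$ and $\mathbb Q_1$ differ by at most
$\sqrt{\KL(\mathbb Q_0\|\mathbb Q_1)/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\alpha:=\min\{1/(8H),\ \frac1{32}\sqrt{KA/N}\}$.

\emph{The cost of errors.} For a cell $j=(h,s)$, let
$\ell_j:=1-\pi^h(\theta_j\mid s)$ if $\theta_j\ne0$, and $\ell_j:=0$ otherwise.
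Since $q_+\le1/(2H)$, a trajectory started at a decision state avoids $g$
altogether with probability at least $1/2$, under any policy. This has two
consequences. First, $\pi$ visits each cell with probability at least $1/(2K)$.
Second, the optimal value at horizon $h+1$ is at most $(H-h)/2$ at a decision
state, while it equals $H-h$ at $g$. So if $\theta_j\neq0$, the optimal value
and action-value functions satisfy
$V^{\star,h}(s)-Q^{\star,h}(s,a)\ge\alpha(H-h)$ for all $a\ne\theta_j$.
Telescoping the Bellman equations along a trajectory now gives
\begin{equation}\label{eq:loss}
V^\star-V^\pi=\Etr^\pi\sum_h(V^{\star,h}-Q^{\star,h})
\ge\frac{\alpha}{2K}\sum_{j=(h,s)}(H-h)\ell_j
\ge\frac{\alpha H^2}{8}\sum_jw_j\ell_j ,
\end{equation}
where the weights $w_{(h,s)}:=\frac{2(H-h)}{KH(H-1)}$ sum to one and are at
most $2/(KH)$.

\emph{The frequency of errors.} For each cell $j$, independently draw a uniform
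action $y_j$ and a fair bit $\xi_j$. Set $\theta_j=y_j$ if $\xi_j=1$, and
$\theta_j=0$ otherwise. Run the agent on $M_\theta$, and draw a cell $J\sim w$
independently. Let $\E$ include all of this randomness. The transcript consists
of the agent's random seed, queries, answers and output. For $b\in\{0,1\}$, let
$\mathbb Q_b$ be the law of
$(J,\,y_J,\,(\theta_j)_{j\ne J},\,\text{transcript})$ given $\xi_J=b$.

The first three components have the same law under $\mathbb Q_0$ and
$\mathbb Q_1$. Given these components, the two oracles differ only on the query
$(J,y_J)$. By $\log x\le x-1$, the relative entropy of one answer to that query
is at most $4\alpha^2/(q_+(1-q_+))\le32H\alpha^2$. Let $C_j$ count all queries
in cell $j$, so that $\E C_J=\sum_jw_j\E C_j\le2N/(KH)$. Under $\mathbb Q_0$,
the action $y_J$ is uniform and independent of the pair consisting of $J$ and
the transcript. Since $\xi_J=0$ has probability $1/2$, the chain rule gives
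\[
\KL(\mathbb Q_0\|\mathbb Q_1)
\le32H\alpha^2\,\frac{\E[C_J\mid\xi_J=0]}{A}
\le32H\alpha^2\,\frac{2\,\E C_J}{A}
\le\frac{128\alpha^2N}{KA}\le\frac18 .
\]
The probability that $\pi$ assigns to $y_J$ in cell $J$ has mean $1/A\le1/2$
under $\mathbb Q_0$. By Pinsker's inequality, its mean under $\mathbb Q_1$ is at
most $3/4$. Hence $\E\sum_jw_j\ell_j=\E\ell_J\ge\frac12\cdot\frac14$.

By \eqref{eq:loss}, the expected gap averaged over $\theta$ is at least
$\alpha H^2/64$, so the same holds for some $\theta$. Finally, $K\ge S/2$ gives
$\alpha H^2/64\ge2^{-12}\min\{H,H^2\sqrt{SA/N}\}$.
\end{proof}

\end{document}
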